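# The Exact Price of Curvature in On-Policy Value Estimation from Independent Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient temporal-difference (TD) algorithms of Maei et al. (2009) converge with smooth nonlinear approximators, but come with no bound on the error of the limit. We determine the best bound that any algorithm can have. The data are independent on-policy transitions, the sample size may not depend on the number of states, and the output must be a representable function. Suppose that the set of representable functions has reach at least $1/\kappa$ (a curvature condition) and comes within $\varepsilon$ of the true value function. The smallest squared error that can be guaranteed with high probability is then $\rho(\kappa\varepsilon)\,\varepsilon^2$, which we compute in closed form everywhere except at one point of discontinuity. With discount factor $\gamma$, the function $\rho$ starts at the classical value $1/(1-\gamma^2)$, jumps at $\kappa\varepsilon=\sqrt{1-\gamma^2}$, and levels off at $(1+\gamma)/(1-\gamma)$. We also compute the optimal expected error, which has no jump. The matching estimators are not claimed to be computationally efficient. Finally, for $\gamma\ge1/2$, we show that the global minimizer of the gradient TD objective has a suboptimal worst-case factor at every positive curvature, and no finite factor once $\kappa\varepsilon\ge1-\gamma^2$.

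## 1 Introduction

We study how accurately the value function of a fixed policy can be learned when the approximator is nonlinear and cannot represent it exactly. In the linear on-policy case, TD(0) has two guarantees. It converges, and its limit has squared error at most $1/(1-\gamma^2)$ times that of the best representable function (Tsitsiklis & Van Roy, 1997, 1999). Maei et al. (2009) recovered convergence for smooth nonlinear approximators. Their algorithms, nonlinear GTD2 and TDC, treat the representable functions as a curved surface and project the Bellman error onto its tangent plane. This leaves two questions. How much of the error guarantee can survive curvature? And is anything lost by using the tangent plane?

Earlier work on optimal approximation factors in this problem concerns flat classes. Mou et al. (2020) showed that a factor of the classical order is unavoidable with linear features and independent transitions. Amortila et al. (2023) found the linear off-policy factors up to constants. Upper bounds extend to convex classes (Bertsekas, 2011; van der Laan & Kallus, 2025), through the nonexpansiveness of the projection. For nonlinear gradient TD, the finite-time analyses bound the gradient of the objective and not the value error (Xu & Liang, 2021; Wang et al., 2021). Brandfonbrener & Bruna (2020) bound the error of expected TD(0) for special classes, such as homogeneous or overparameterized ones.

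In this paper we answer both questions for independent on-policy transitions, with sample sizes that do not depend on the number of states. We give matching upper and lower bounds, including constants, as a function of curvature. The resulting curve has a threshold. Below it, returning one parameter vector is as good in the worst case as randomizing over several. Above it, returning one vector exactly doubles the worst-case excess error. The tangent-plane objective can fail well before this threshold. For $\gamma\ge 1/2$, its only stationary point can be arbitrarily inaccurate at a curvature where the optimal factor is within $9/8$ of the linear one.

Three ideas are involved. The lower bound uses a shift register in which the approximator sees the symbols that determine future rewards, but not the one that determines the current reward. The upper bound first solves a TD equation over linear combinations of representable functions, which confines everything that remains unknown to a circular cone. The exact factor then comes from the position of this cone relative to a ball that the surface cannot enter.

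Section 2 fixes the setting and Section 3 recalls the results that we compare against. Section 4 states the main theorem and proves the lower bound. Section 5 proves the upper bounds, and Section 6 treats GTD2 and TDC.

## 2 Notation and Background

The policy is fixed, so we work with a finite ergodic Markov chain. It has state space $\mathcal S$, transition matrix $P$, stationary distribution $d$, reward function $r$ and discount factor $\gamma\in(0,1)$. The value function $V$ is the fixed point of $Tf=r+\gamma Pf$. We write $\langle f,g\rangle=\sum_s d(s)f(s)g(s)$, and $\|\cdot\|$ for the corresponding norm. Stationarity gives $\|Pf\|\le\|f\|$. Three constants recur:

$$\sigma=\sqrt{1-\gamma^2},\qquad \lambda=\gamma/\sigma,\qquad x_0=\sqrt{2(1-\gamma)}.$$

They satisfy $\sigma<x_0<1/\lambda$.

**Assumption A1.** The data are $N$ independent transitions $(s,r(s),s')$ with $s\sim d$ and $s'\sim P(s,\cdot)$.

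This is a special case of the sampling assumption of Maei et al. (2009). Longer trajectory segments are covered by Corollary 1.

The approximator is a family $V_\theta$, with $\theta$ in a compact set $C\subset\mathbb R^n$. We put $\mathcal M=\{V_\theta:\theta\in C\}$.

**Assumption A2.** For all $\theta\in C$ and $s\in\mathcal S$, the numbers $|\theta|$, $|r(s)|$ and $|V_\theta(s)|$ are at most $L$, and $V_\theta(s)$ is $L$-Lipschitz in $\theta$.

The *reach* of $\mathcal M$ is the largest $R$ such that every point at distance less than $R$ from $\mathcal M$ has a unique nearest point in $\mathcal M$. Convex sets have infinite reach, and a circle has reach equal to its radius. We assume reach at least $1/\kappa$, where $\kappa\in[0,\infty]$. This limits both how sharply the surface bends and how closely it returns to itself. The value $\kappa=\infty$ imposes no condition, and so covers any neural network satisfying A2.

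Let $f\in\mathcal M$ be nearest to a point $o$, and let $a=\|f-o\|$. Then every $g\in\mathcal M$ satisfies

$$\|g-o\|^2\ge a^2+(1-\kappa a)_+\|g-f\|^2. \tag{1}$$

For $\kappa a<1$ this is Theorem 4.8(7) of Federer (1959). Otherwise it says only that $f$ is nearest. (The last term is read as zero when $\kappa=\infty$.) If $a>0$ and $\kappa>0$, then (1) places $g$ outside a ball:

$$\|g-c\|\ge R,\qquad\text{where } R=\max(a,1/\kappa),\quad c=f+\tfrac Ra(o-f). \tag{2}$$

Indeed, $(1-\kappa a)_+=1-a/R$, and expanding the squares gives

$$\|g-c\|^2-R^2=\tfrac Ra\Big(\|g-o\|^2-a^2-\big(1-\tfrac aR\big)\|g-f\|^2\Big).$$

For $\varepsilon>0$, let $\mathcal P(n,L,\kappa,\varepsilon)$ be the set of problems, with any number of states, that satisfy A2, have reach at least $1/\kappa$, and have $\min_\theta\|V_\theta-V\|\le\varepsilon$. A *learner* is given these parameters, $\gamma$, the state space, the approximator and the data. It may randomize, and it returns $\hat\theta\in C$.

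A factor $\rho'$ is *achievable with high probability* at $(\kappa,\varepsilon)$ if, for all $n$, $L$ and $\eta>0$, there are a sample size $N$ and a learner such that

$$\Pr\big(\|V_{\hat\theta}-V\|^2\le\rho'\varepsilon^2+\eta\big)\ge1-\eta$$

on every problem in $\mathcal P(n,L,\kappa,\varepsilon)$. It is *achievable in expectation* if the same holds with the requirement $\mathbb E\|V_{\hat\theta}-V\|^2\le\rho'\varepsilon^2+\eta$.

## 3 TD solutions with function approximation

Let $\Pi_\theta$ be the orthogonal projection onto the span of the functions $\partial V_\theta/\partial\theta_i$. The objective of Maei et al. (2009) is

$$J(\theta)=\|\Pi_\theta(TV_\theta-V_\theta)\|^2.$$

Its zeros are the *TD solutions*, that is, the equilibria of expected TD(0). For a linear approximator the TD solution has squared error at most $\varepsilon^2/\sigma^2$.

Theorems 2 and 3 of Maei et al. give convergence under the following conditions:

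- $C$ has a smooth boundary.
- $V_\theta$ is three times continuously differentiable, and $\mathbb E[\nabla V_\theta\nabla V_\theta^\top]$ is nonsingular on $C$.
- Both step-size sequences satisfy the Robbins–Monro conditions, and the ratio of the slow one to the fast one tends to zero.

The conclusion is that projected GTD2 and TDC converge almost surely to the asymptotically stable equilibria of the projected gradient flow of $J$. We use this only in Section 6, where the flow is one-dimensional and has one equilibrium.

## 4 The Optimal Nonlinear Approximation Factor

Define

$$
\bar\rho(x)=\begin{cases}
1+\dfrac{2\gamma^2}{\sigma\big(\sigma+\sqrt{\sigma^2-x^2}\big)}, & 0\le x\le\sigma,\\[3mm]
1+\dfrac{2\gamma\big(\gamma+\sqrt{x^2-\sigma^2}\big)}{x^2}, & \sigma\le x\le x_0,\\[3mm]
\dfrac1{1-\gamma}, & x_0\le x\le\infty,
\end{cases}
\qquad
\rho(x)=\begin{cases}\bar\rho(x), & x<\sigma,\\ 2\bar\rho(x)-1, & x\ge\sigma.\end{cases}
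$$

The function $\bar\rho$ is continuous and nondecreasing. To check the middle branch, put $t=\sqrt{x^2-\sigma^2}\in[0,1-\gamma]$. The derivative of $(\gamma+t)/(\sigma^2+t^2)$ has the sign of $1-(\gamma+t)^2$. It follows that $\rho$ is nondecreasing and right-continuous.

**Theorem 1** (Optimal factors). *Assume A1, and let $\varepsilon>0$, $\kappa\in[0,\infty]$ and $x=\kappa\varepsilon$.*

*(i) The factor $\rho(x)$ is achievable with high probability. If $x\ne\sigma$, no smaller factor is.*

*(ii) The factor $\bar\rho(x)$ is achievable in expectation, and no smaller factor is.*

The main values of $\rho$ are

$$\rho(0)=\frac1{1-\gamma^2},\quad \rho(\sigma-)=\frac{1+\gamma^2}{1-\gamma^2},\quad \rho(\sigma+)=\frac{1+3\gamma^2}{1-\gamma^2},\quad \rho(\infty)=\frac{(1+\gamma)^2}{1-\gamma^2}.$$

Thus small curvature costs only $O(x^2)$. Unrestricted nonlinearity multiplies the linear bound on the unsquared error by exactly $1+\gamma$.

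Theorem 1 follows from Theorems 2, 3 and 4. We begin with the lower bound.

**Theorem 2** (Lower bound). *Assume A1, and let $x=\kappa\varepsilon\neq\sigma$ and $\rho'<\rho(x)$. There are $L$ and $\eta_0>0$ such that, for every $N$ and every learner, some problem in $\mathcal P(1,L,\kappa,\varepsilon)$ has*

$$\Pr\big(\|V_{\hat\theta}-V\|^2>\rho'\varepsilon^2\big)\ge\eta_0.$$

*Likewise, for every $x$ and $\rho'<\bar\rho(x)$, one can force $\mathbb E\|V_{\hat\theta}-V\|^2>\rho'\varepsilon^2$. The problems have $O(N^2)$ states, uniform $d$, and an analytic approximator with $\mathbb E[(\nabla V_\theta)^2]$ constant and positive.*

*Proof.* By scaling $r$ and $V_\theta$, we may take $\varepsilon=1$.

*The chain.* Fix $m\ge1$ and an even $K\ge4$. Let $X\subset\mathbb R^2$ consist of the $K$th roots of unity multiplied by $\sqrt2$. A uniform element of $X$ has mean zero and identity covariance.

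A state is a tuple $(\zeta_0,\dots,\zeta_m,i)\in X^{m+1}\times\{1,\dots,I\}$. Its successor is $(\zeta_1,\dots,\zeta_{m+1},i')$, where $\zeta_{m+1}$ and $i'$ are fresh and uniform. The chain is exactly uniform after $m+1$ steps. For $v\in\mathbb R^2$, let the reward be $v^\top\zeta_0$. Then $V=\sum_{j=0}^m\gamma^jv^\top\zeta_j$.

Given a plane curve $z(\theta)$, define

$$V_\theta=z(\theta)^\top\psi,\qquad \psi=\frac1{\lambda_m}\sum_{j=1}^m\gamma^j\zeta_j,\qquad \lambda_m^2=\sum_{j=1}^m\gamma^{2j}.$$

The coordinates of $\psi$ and $\zeta_0$ are orthonormal. So $\mathcal M$ is an isometric copy of the curve, and

$$\|V_\theta-V\|^2=|z(\theta)-p|^2+h^2,\qquad p=\lambda_mv,\quad h=|p|/\lambda_m. \tag{3}$$

*What the learner sees.* Let $v$ range over a set of at most $K$ vectors that differ by rotations through multiples of $2\pi/K$. Draw a uniformly random bijection $\Lambda:X\times\{1,\dots,I\}\to\{1,\dots,KI\}$, and rename each state $(\zeta_1,\dots,\zeta_m,\Lambda(\zeta_0,i))$. The renamed state space and the approximator depend on neither $v$ nor $\Lambda$.

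The $2N$ indices $i,i'$ in the data are distinct with probability at least $1-2N^2/I$. Condition on this event. The observed labels are then a uniform tuple of distinct elements, independent of all symbols. Each transition otherwise reveals $\zeta_1,\dots,\zeta_{m+1}$ and $v^\top\zeta_0$. The reward is independent of these symbols, and its law is the same for all our vectors $v$. Hence the conditional law of $\hat\theta$ does not depend on $v$.

Two consequences follow, because (3) does not involve $\Lambda$.

- If every $\theta$ has squared error at least $Q$ for some $v$, then on some problem $(v,\Lambda)$ the learner has squared error at least $Q$ with probability at least $(1-2N^2/I)/K$.
- If every $\theta$ has squared error at least $Q$ on average over $v$, then on some problem its expected squared error is at least $(1-2N^2/I)Q$.

We take $I$ to be a large multiple of $N^2$. It remains to choose the curve and the vectors $p$. We do so first with $\lambda$ in place of $\lambda_m$ in (3).

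*The case $0<x<\sigma$.* Put

$$R=1/x,\qquad b=\sqrt{R^2-\sigma^{-2}},\qquad a=R-b,\qquad y=b+\gamma^2a.$$

Take the circle $z(\theta)=(R\cos\theta-b,\,R\sin\theta)$ with $|\theta|\le\pi$, and the two vectors $p=(0,\pm\sqrt{y^2-b^2})$. Both are at distance $y$ from the center. Also $|p|^2=\gamma^2a(y+b)$ and $h^2=\sigma^2a(y+b)$. The best squared error is therefore

$$(R-y)^2+h^2=\sigma^2a(\sigma^2a+y+b)=\sigma^2a(R+b)=1.$$

Every point of the circle has $|z|\ge a$. So its squared error, averaged over the two signs, is at least

$$a^2+a(y+b)=a(2R-\sigma^2a)=1+2\gamma^2Ra=\bar\rho(x)=\rho(x).$$

*The case $x=0$.* Take the segment $z(\theta)=(0,\theta)$ with $|\theta|\le\lambda$, and $p=(0,\pm\lambda)$. The best squared error is $1$, and the average is at least $1+\lambda^2=\rho(0)$.

*The case $x>\sigma$.* Put $R=1/\min(x,x_0)$ and $E=\gamma R+\sqrt{1-\sigma^2R^2}$, so that $R^2+E^2=1+2\gamma RE$. Take the circle of radius $R$ about the origin. Let $p=\gamma E\omega$, with $\omega$ ranging over the $K$th roots of unity. Then $h=\sigma E$, and the best squared error is $(R-\gamma E)^2+\sigma^2E^2=1$.

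At every point of the circle, the average squared error is $R^2+E^2=\bar\rho(x)$. The largest is at least $1+2\gamma RE\,(1+\cos(\pi/K))$, which tends to $\rho(x)$ as $K\to\infty$.

*Finite $m$.* Apply these constructions with $\gamma$ replaced by $\gamma_m=\lambda_m/\sqrt{1+\lambda_m^2}$, for which they match (3) exactly. As $m\to\infty$ we have $\gamma_m\uparrow\gamma$. The bounds converge to $\bar\rho(x)$ for every $x$, and to $\rho(x)$ for $x\ne\sigma$. (At $x=\sigma$ the first construction applies for every $m$.) Fix $m$ and $K$ large enough. Then A2 holds with an $L$ that does not depend on $N$. $\square$

Hiding structure behind a birthday bound is a standard device, used for linear approximation by Mou et al. (2020). It is unnecessary for algorithms such as TD(0), GTD2 and TDC, which see states only through the approximator. For these we may take $I=1$, and the whole infinite sequence of iterates has the same law for every $v$. If such an algorithm converges almost surely, the lower bound applies to its limit.

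## 5 Upper Bound Analysis

Write $\hat{\mathbb E}$ for the average over the data, and $\delta_u=r(s)+\gamma u(s')-u(s)$ for the TD error of a function $u$. Let $B=N^{1/6}$ and $\mathcal K=B\,\mathrm{conv}(\mathcal M\cup-\mathcal M)$. The estimator has two steps.

1. Find $u\in\mathcal K$ such that
$$\hat{\mathbb E}\big[(g(s)-u(s))\,\delta_u\big]\le0\quad\text{for all }g\in\mathcal K. \tag{4}$$
2. Return a minimizer $\hat\theta\in C$ of $\hat{\mathbb E}\big[(V_\theta(s)-u(s))^2\big]$.

A solution of (4) exists, since a variational inequality with a continuous map on a nonempty compact convex subset of a Euclidean space is solvable (Hartman & Stampacchia, 1966). Step 1 is a constrained projected equation in the sense of Bertsekas (2011). It resembles $\ell_1$-regularized TD (Kolter & Ng, 2009), with every $V_\theta$ used as a feature. Neither step uses $d$, $\kappa$ or $\varepsilon$.

For $\eta\in(0,1)$, put

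$$\Delta=L^2\left(\sqrt{\frac{2\log\big(6(1+2LN)^{2n}/\eta\big)}N}+\frac4N\right),\qquad \xi=\frac{L^2}{2(1-\gamma)B}+18B^2\Delta.$$

Then $\xi\to0$ as $N\to\infty$, at a rate that does not involve $|\mathcal S|$.

Let $\mathcal E$ be the event that, for all $\theta,\theta'\in C$, the empirical means of

$$V_\theta(s)V_{\theta'}(s),\qquad V_\theta(s)V_{\theta'}(s'),\qquad V_\theta(s)r(s)$$

are within $\Delta$ of their expectations. The set $C$ has a $1/N$-net with at most $(1+2LN)^n$ points, and moving to the net changes each product by at most $2L^2/N$. Hoeffding's inequality and a union bound give $\Pr(\mathcal E)\ge1-\eta$.

Call a pair $(p,h)$, consisting of a vector and a nonnegative number, *admissible* if $\|p\|\le\lambda h$. For such a pair, write

$$Q_{p,h}(g)=\|g-u-p\|^2+h^2.$$

The first lemma shows that, after step 1, the error on any problem has nearly the form (3).

**Lemma 1.** *On $\mathcal E$, there is an admissible pair with $\big|\,\|g-V\|^2-Q_{p,h}(g)\big|\le\xi$ for all $g\in\mathcal M$.*

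*Proof.* Let $\bar\delta=Tu-u$. The function $u$ is a combination of elements of $\mathcal M$ whose coefficients have absolute sum at most $B$. Hence, for $g\in\mathcal M$,

$$\big|\hat{\mathbb E}[g\delta_u]-\langle g,\bar\delta\rangle\big|\le(1+2B)\Delta,\qquad \big|\hat{\mathbb E}[u\delta_u]-\langle u,\bar\delta\rangle\big|\le B(1+2B)\Delta.$$

Applying (4) to $\pm Bg$ gives $B|\hat{\mathbb E}[g\delta_u]|\le\hat{\mathbb E}[u\delta_u]$. Moreover,

$$\langle u,\bar\delta\rangle\le L\|u\|-(1-\gamma)\|u\|^2\le \frac{L^2}{4(1-\gamma)}.$$

Together these give

$$|\langle g,\bar\delta\rangle|\le\frac{L^2}{4(1-\gamma)B}+2(1+2B)\Delta,\qquad \langle u,\bar\delta\rangle\ge-B(1+2B)\Delta. \tag{5}$$

Now set

$$p=V-Tu=\gamma P(V-u),\qquad h^2=\|V-u\|^2-\|p\|^2+2\langle u,\bar\delta\rangle_+.$$

Since $\|p\|\le\gamma\|V-u\|$, we have $h^2\ge\|p\|^2/\lambda^2$, so the pair is admissible. Since $V-u=p+\bar\delta$,

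$$\|g-V\|^2=\|g-u-p\|^2+\|V-u\|^2-\|p\|^2+2\langle u,\bar\delta\rangle-2\langle g,\bar\delta\rangle.$$

The claim follows from (5) and $(B+2)(1+2B)\le9B^2$. $\square$

The formulas for $\rho$ and $\bar\rho$ come from the next inequality.

**Lemma 2.** *Let $R\ge1/x_0$, $0\le q\le y$, $q\le\lambda h$ and $(R-y)^2+h^2\le1$. Then*

$$R^2+y^2+h^2-2R\sqrt{y^2-q^2}\le\bar\rho(1/R).$$

*If $q=y$, then also $(R+y)^2+h^2\le\rho(1/R)$.*

*Proof.* Put $t=y-\sqrt{y^2-q^2}\in[0,y]$. Because $R^2+y^2+h^2\le1+2Ry$, the first expression is at most $1+2Rt$. When $q=y$, the second is at most $1+4Rt$.

Define $\varphi(w)=\lambda^2(R-w)^2+2tw-t^2$. Since $q^2=2ty-t^2$, the hypotheses give $\varphi(y)\le\lambda^2$.

Suppose first that $t=y$ or $t\ge\gamma^2R$. Then $\varphi(t)\le\varphi(y)$, because $\varphi'(w)\ge2(t-\gamma^2R)/\sigma^2$ for $w\ge t$. The inequality $\varphi(t)\le\lambda^2$ rearranges to $(t/\gamma-\gamma R)^2\le1-\sigma^2R^2$. Therefore

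$$\sigma R\le1\quad\text{and}\quad t\le\gamma^2R+\gamma\sqrt{1-\sigma^2R^2}. \tag{6}$$

Statement (6) also holds trivially if $t<\gamma^2R$ and $\sigma R\le1$. It implies $1+2Rt\le\bar\rho(1/R)$ and $1+4Rt\le\rho(1/R)$. This covers the case $q=y$, in which $t=y$.

The remaining case is $t<\gamma^2R$ and $\sigma R>1$. The minimum of $\varphi$ over $\mathbb R$ is $2Rt-t^2/\gamma^2$, and it is at most $\lambda^2$. Thus $(\gamma R-t/\gamma)^2\ge\gamma^2(R^2-\sigma^{-2})$, which gives

$$t\le\gamma^2\big(R-\sqrt{R^2-\sigma^{-2}}\big).$$

This again yields $1+2Rt\le\bar\rho(1/R)$. $\square$

**Lemma 3.** *Let $\kappa>0$ and let $(p,h)$ be admissible. Let $f,g$ be any two points that satisfy (1) with $o=u$ and $a=\|f-u\|$. If $Q_{p,h}(g)\le\varepsilon^2$, then $Q_{p,h}(f)\le\rho(\kappa\varepsilon)\,\varepsilon^2$.*

*Proof.* Take $u=0$ and $\varepsilon=1$, and drop the subscripts of $Q$. Put $q=\|p\|$ and $E^2=q^2+h^2$, so that $q\le\gamma E$. Every vector $z$ has $|2\langle z,p\rangle|\le\gamma(\|z\|^2+E^2)$. Hence

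$$Q(f)\le(1+\gamma)(\|f\|^2+E^2)\le(1+\gamma)(\|g\|^2+E^2)\le\frac{1+\gamma}{1-\gamma}\,Q(g).$$

This settles $\kappa\ge x_0$.

Let $\kappa<x_0$. We have $h\le1$, so if $a=0$ then $Q(f)=E^2\le1+\lambda^2=\rho(0)$. Otherwise take $R$ and $c$ from (2), and put $b=\|c\|=R-a$ and $y=\|p-c\|$. Then $q\le\lambda<1/x_0<R$. Since $g$ lies outside the ball,

$$(R-y)_+^2+h^2\le1.$$

If $y\le q$, then $Q(f)\le(R+y)^2+h^2\le\rho(1/R)$, by Lemma 2 applied with $y$ in place of $q$.

If $y>q$, then $b>0$. Let $e=f/a$, so that $c=-be$ and $f=c+Re$. From $q^2=y^2+b^2-2b\langle p-c,e\rangle$ we obtain

$$\|f-p\|^2=R^2+y^2-\frac Rb\,(y^2-q^2+b^2).$$

The right side decreases in $y$, because $b<R$. So it does not decrease when we replace $y$ by $\min(y,R)$, which still exceeds $q$. Now use $y^2-q^2+b^2\ge2b\sqrt{y^2-q^2}$ and Lemma 2 to get $Q(f)\le\bar\rho(1/R)$.

In both cases the claim follows from $1/R\le\kappa$. $\square$

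The two cases explain the jump. The first can occur only when $\kappa\varepsilon\ge\sigma$. It allows $p$ to lie on the far side of the center of the ball, directly opposite the learner's choice.

**Theorem 3** (High-probability bound). *Assume A1, and consider a problem in $\mathcal P(n,L,\kappa,\varepsilon)$. Let $\kappa'>\kappa$ and $\varepsilon'=\sqrt{\varepsilon^2+\xi}$. With probability at least $1-\eta$, the two-step estimator satisfies*

$$\|V_{\hat\theta}-V\|\le\varepsilon'\sqrt{\rho(\kappa'\varepsilon')}+2\sqrt{\frac{\xi}{1-\kappa/\kappa'}}.$$

*For $\kappa=\infty$, read $\kappa'=\infty$ and $\kappa/\kappa'=0$.*

*Proof.* Work on $\mathcal E$. Let $a$ be the distance from $u$ to $\mathcal M$, and let $\hat f=V_{\hat\theta}$. The loss in step 2 is uniformly within $(1+B)^2\Delta$ of $\|V_\theta-u\|^2$. Hence $\|\hat f-u\|^2\le a^2+\xi$.

We choose a point $f$ close to $\hat f$.

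- If $\kappa'a<1$, let $f\in\mathcal M$ be nearest to $u$. By (1), $\|\hat f-f\|^2\le\xi/(1-\kappa/\kappa')$.
- Otherwise, and whenever $\kappa'=\infty$, let $f$ be the point at distance $a$ from $u$ on the segment from $u$ to $\hat f$. Then $\|\hat f-f\|^2\le\xi$.

In both cases $f$ satisfies (1), with $o=u$ and with $\kappa'$ in place of $\kappa$, for every $g\in\mathcal M$.

Take the pair from Lemma 1. It has $\min_{\mathcal M}Q\le\varepsilon'^2$, so Lemma 3 gives $Q(f)\le\rho(\kappa'\varepsilon')\,\varepsilon'^2$. Finally, $\sqrt Q$ is $1$-Lipschitz and $\|\hat f-V\|\le\sqrt{Q(\hat f)}+\sqrt\xi$. $\square$

Taking $\kappa'$ close to $\kappa$ and then $N$ large proves achievability in Theorem 1(i), by right-continuity of $\rho$.

For the expected error we need an averaged form of Lemma 3.

**Lemma 4.** *Let $\mathcal M$ have reach at least $1/\kappa$, with $\kappa>0$. Let $(p,h)$ be a random admissible pair with finitely many values, each satisfying $\min_{\mathcal M}Q_{p,h}\le\varepsilon^2$. Then some fixed $f\in\mathcal M$ has $\mathbb E\,Q_{p,h}(f)\le\bar\rho(\kappa\varepsilon)\,\varepsilon^2$.*

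*Proof.* Take $u=0$ and $\varepsilon=1$. Put $o=\mathbb Ep$, $q^2=\mathbb E\|p-o\|^2$ and $H^2=\mathbb Eh^2$. Then $q\le\lambda H$ and $H\le1$. Let $f\in\mathcal M$ be nearest to $o$, at distance $a$. Then

$$\mathbb EQ(f)=a^2+q^2+H^2.$$

Let $g$ be a minimizer of the random function $Q$ over $\mathcal M$. By Cauchy–Schwarz and $q\le\gamma\sqrt{q^2+H^2}$,

$$1\ge\mathbb E\|g-p\|^2+H^2\ge(1-\gamma)\big(\mathbb E\|g-o\|^2+q^2+H^2\big)\ge(1-\gamma)\,\mathbb EQ(f).$$

This settles $\kappa\ge x_0$. If $a=0$, then $\mathbb EQ(f)\le1+\lambda^2=\bar\rho(0)$.

Otherwise take $R$ and $c$ from (2). Put $b=R-a$ and $y^2=\mathbb E\|p-c\|^2=b^2+q^2$. As before, $q<R$. Minkowski's inequality gives $(R-y)_+^2+H^2\le1$, and

$$\mathbb EQ(f)=(R-b)^2+q^2+H^2=R^2+y^2+H^2-2R\sqrt{y^2-q^2}.$$

If $y>R$, lower $b$ to $\sqrt{R^2-q^2}$. This increases the expression and makes $y=R$. Lemma 2 now gives the bound $\bar\rho(1/R)\le\bar\rho(\kappa)$. $\square$

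**Theorem 4** (Randomized bound). *Assume A1. For all $n,L,\kappa,\varepsilon$ and $\eta>0$, there are a sample size $N$ and a rule that computes a finitely supported distribution $\mu$ on $C$ with the following property. On every problem in $\mathcal P(n,L,\kappa,\varepsilon)$, with probability at least $1-\eta$,*

$$\sum_\theta\mu(\theta)\|V_\theta-V\|^2\le\bar\rho(\kappa\varepsilon)\,\varepsilon^2+\eta.$$

*Proof.* By continuity of $\bar\rho$ we may assume $\kappa>0$. Fix $\nu>0$ and a $(\nu/L)$-net $C_0\subset C$ with at most $(1+2L^2/\nu)^n$ points. Compute $u$ by step 1.

Let $G$ and $\hat G$ be the true and empirical Gram matrices of $(V_\theta-u)_{\theta\in C_0}$. Let $z_\theta$ and $\hat z_\theta$ be the columns of $G^{1/2}$ and $\hat G^{1/2}$. On $\mathcal E$, the entries of $G-\hat G$ have absolute value at most $4B^2\Delta$. Positive semidefinite matrices satisfy $\|G^{1/2}-\hat G^{1/2}\|_{\rm op}\le\|G-\hat G\|_{\rm op}^{1/2}$ (Bhatia, 1997, Theorem X.1.1). So, for $N$ large, we have $|z_\theta-\hat z_\theta|\le\nu$ and $\xi\le\nu^2$.

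For an admissible pair with $p\in\mathbb R^{C_0}$, put

$$e(\theta)=\sqrt{|z_\theta-p|^2+h^2},\qquad \hat e(\theta)=\sqrt{|\hat z_\theta-p|^2+h^2}.$$

Then $|e-\hat e|\le\nu$. The functions $e$ are exactly the restrictions to $C_0$ of the functions $\sqrt{Q_{p,h}(V_\theta)}$ for admissible pairs with $p\in\mathbb R^{\mathcal S}$. This is because the two families of vectors have the same Gram matrix, and a component of $p$ orthogonal to their span can be absorbed into $h$ without losing admissibility.

The rule chooses $\mu$ on $C_0$ to minimize the maximum of $\sum_\theta\mu(\theta)\hat e(\theta)^2$ over the compact set $\mathcal A$ of admissible pairs with $\min_{C_0}\hat e\le\varepsilon+3\nu$.

Every pair in $\mathcal A$ has $\min e\le\varepsilon'':=\varepsilon+4\nu$. Given a finitely supported distribution on $\mathcal A$, apply Lemma 4, move $f$ to the net, and pass from $e$ to $\hat e$. This gives a point of $C_0$ at which the root mean square of $\hat e$ is at most

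$$\varepsilon''\sqrt{\bar\rho(\kappa\varepsilon'')}+2\nu.$$

By the minimax theorem, $\mu$ achieves the same bound against every pair in $\mathcal A$.

By Lemma 1, some admissible pair has $\big|\hat e(\theta)-\|V_\theta-V\|\big|\le2\nu$ on $C_0$. It lies in $\mathcal A$, since $\min_{C_0}\|V_\theta-V\|\le\varepsilon+\nu$. So the true root mean square error under $\mu$ is at most $\varepsilon''\sqrt{\bar\rho(\kappa\varepsilon'')}+4\nu$. Now take $\nu$ small. $\square$

All errors are bounded in terms of $L$ and $\gamma$. Drawing $\hat\theta$ from $\mu$ therefore proves achievability in Theorem 1(ii), which completes the proof of Theorem 1.

For linear classes, randomization does not help (Amortila et al., 2023). Here it improves the worst-case guarantee when $\kappa\varepsilon>\sigma$ and does not when $\kappa\varepsilon<\sigma$. A related gap, between learners that must stay in the class and those that may leave it, is known in density estimation (Bousquet et al., 2019).

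**Corollary 1.** *If the data are independent stationary segments of $\ell$ consecutive transitions, Theorem 1 holds with $\gamma^\ell$ in place of $\gamma$.*

*Proof.* For the upper bounds, use $T^\ell$ and the observed $\ell$-step return. The proofs need only that this return is bounded and has the right conditional mean.

For the lower bound, hide $\zeta_0,\dots,\zeta_{\ell-1}$ in the label, and build $\psi$ from the terms with $j\ge\ell$. The rewards in a segment are then independent of all symbols visible in it. Condition on all $(\ell+1)N$ indices being distinct. The error again has the form (3), now with $|p|^2/(|p|^2+h^2)\to\gamma^{2\ell}$ as $m\to\infty$. $\square$

## 6 A spiral example

We now compare the optimal factor with that of the minimizer of $J$. The example is a relative of the spiral of Tsitsiklis & Van Roy (1997). It is shaped so that its reach can be controlled and $J$ has exactly one stationary point.

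**Theorem 5** (Error of nonlinear GTD2 and TDC). *Let $\gamma\ge1/2$, $0<x<1-\gamma^2$ and*

$$\rho'<1+\frac{\gamma^2}{1-\gamma^2-x}.$$

*There is a problem with one parameter, reach at least $1/x$ and best error $1$, satisfying the conditions on $C$ and $V_\theta$ in Section 3, such that:*

*(i) $J$ has exactly one stationary point $\theta^*$, and $J(\theta^*)=0$;*

*(ii) under A1, with the step sizes of Section 3, GTD2 and TDC converge to $\theta^*$ almost surely;*

*(iii) $\|V_{\theta^*}-V\|^2>\rho'$.*

*Proof.* Take a directed cycle on $k$ states, with holding probability $\nu\in(0,1)$ and zero rewards. Then $V=0$. Let $\omega$ be a non-real $k$th root of unity. The map sending $z\in\mathbb C$ to the function $s\mapsto\sqrt2\,\mathrm{Re}(z\omega^s)$ is an isometry. Under it, $I-\gamma P$ acts as multiplication by

$$1-\gamma\big(\nu+(1-\nu)\omega\big)=A(1-i\tau),\qquad A>0.$$

If $\nu$ is small and $\omega$ is close to $\gamma+i\sigma$, then $\tau$ is as close to $\lambda$ as we wish.

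Put $R=1/x$ and $c=\sqrt{R-1}$. Then $c>\lambda$, and we choose the chain so that $0<\tau<c$. Define $\theta^*>0$ by $\tanh c\theta^*=\tau/c$. Let $V_\theta$ correspond to

$$z(\theta)=(\cosh c\theta+ic\sinh c\theta)\,e^{i\theta},\qquad \theta\in C=[0,\theta^*+1].$$

Then $z'(\theta)=iR\cosh(c\theta)\,e^{i\theta}\ne0$, and $\min|z|=|z(0)|=1$.

*The objective.* Projecting $-A(1-i\tau)z$ onto the unit tangent $ie^{i\theta}$ gives

$$J(\theta)=A^2(\tau\cosh c\theta-c\sinh c\theta)^2.$$

The expression in parentheses has a strictly negative derivative and vanishes at $\theta^*$. This proves (i). The gradient flow points inward at both ends of $C$, so (ii) follows from the theorems recalled in Section 3. For (iii),

$$|z(\theta^*)|^2=\frac{1+\tau^2}{1-\tau^2/c^2}\;\longrightarrow\;1+\frac{\gamma^2}{1-\gamma^2-x}\qquad\text{as }\tau\to\lambda.$$

*The reach.* It suffices to consider points in the plane of the curve. Suppose that a point $o$ at distance $a<R$ has two nearest points $z(\theta_1)$ and $z(\theta_2)$, with $\theta_1<\theta_2$.

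First let $\theta_2-\theta_1=2t\le\pi$. Put $\chi(\theta)=\mathrm{Re}\big((z(\theta)-o)e^{-i\theta}\big)$. Then

$$\chi''+\chi=R\cosh c\theta\ge R,\qquad \tfrac{d}{d\theta}|z-o|^2=2R\cosh(c\theta)\,\chi'.$$

Hence $\chi'(\theta_1)\ge0\ge\chi'(\theta_2)$. Also $\chi(\theta_1),\chi(\theta_2)\le a$. Integrating $\chi''+\chi$ against $\cos(\theta-\theta_1-t)$ over $[\theta_1,\theta_2]$ gives

$$2R\sin t\le\big(\chi'(\theta_2)-\chi'(\theta_1)\big)\cos t+\big(\chi(\theta_1)+\chi(\theta_2)\big)\sin t\le2a\sin t.$$

This contradicts $a<R$.

Now let $\theta_2-\theta_1>\pi$. Put $w(t)=R\cosh c(\theta_2-t)$ for $0\le t\le\theta_2-\theta_1$, and $w(t)=0$ afterwards. This function is nonincreasing. Since $c>\lambda\ge1/\sqrt3$, we have $\cosh c\pi>2$. So $w(t)-w(t+\pi)\ge R$ on $[0,\pi]$. Consequently,

$$\mathrm{Re}\big((z(\theta_2)-z(\theta_1))e^{-i\theta_2}\big)=\int_0^\infty w(t)\sin t\,dt\ge\int_0^\pi\big(w(t)-w(t+\pi)\big)\sin t\,dt\ge2R.$$

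This contradicts $|z(\theta_2)-z(\theta_1)|\le2a$. $\square$

The bound in Theorem 5 exceeds $\rho(x)$ throughout its range, because

$$\sigma^2-x<\tfrac12\sigma\big(\sigma+\sqrt{\sigma^2-x^2}\big).$$

It tends to infinity as $x\uparrow1-\gamma^2$. The problem classes grow with $x$, so the minimizer of $J$ has no finite factor for any $x\ge1-\gamma^2$. In contrast,

$$\frac{\rho(1-\gamma^2)}{\rho(0)}=1+\frac{\gamma^2(1-\gamma)}{1+\gamma}\le\frac98.$$

The table evaluates the formulas at $\gamma=0.9$, where $\sigma\approx0.436$ and $x_0\approx0.447$.

| $\kappa\varepsilon$ | 0 | 0.10 | 0.18 | 0.19 | $\sigma-$ | $\sigma+$ | $\ge x_0$ |
|---|---|---|---|---|---|---|---|
| Optimal, in expectation | 5.26 | 5.32 | 5.46 | 5.49 | 9.53 | 9.53 | 10 |
| Optimal, with high probability | 5.26 | 5.32 | 5.46 | 5.49 | 9.53 | 18.05 | 19 |
| Minimizer of $J$, at least | 5.26 | 10 | 82 | ∞ | ∞ | ∞ | ∞ |

## 7 Conclusions and future work

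For independent on-policy transitions, the linear TD error bound extends to nonlinear approximators at a cost of at most $1+\gamma$ in the unsquared error. We have determined the cost at every curvature, except for the high-probability factor at the jump itself. The objective of Maei et al. (2009) does not attain this bound, and better optimization would not repair it, since in our example GTD2 and TDC already find its global minimum.

Our upper bounds are statistical. They use global optimization and combinations of many representable functions, and we have not optimized their dependence on $N$. It remains open how much of the optimal guarantee can be kept by an incremental method whose cost per step is linear in the number of parameters.
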